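# How Long Must a System Be Observed? Away from Equilibria, Precision Is a Poor Substitute for Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Shumaylov et al. showed that an analytic vector field on $\mathbb R^d$ is determined by one trajectory that is dense in an attractor of dimension greater than $d-1$. By analyticity, any short arc of that trajectory suffices. We ask what remains when the arc has duration $T$ and is known to precision $\delta$. We assume that the trajectory lies in a compact invariant set without equilibria, and that candidate fields are bounded on a fixed, sufficiently thin complex neighbourhood of the domain. Then no method can guarantee an error below $e^{-CT}(\log 1/\delta)^{-C}$. For almost every trajectory of a Gibbs measure on a hyperbolic set, with Frostman exponent greater than $d-1$, the optimal error $\mathcal E$ satisfies
$$\log\frac1{\mathcal E}\approx\min\Big\{\log\frac1\delta,\ \Big(T+\log\log\frac1\delta\Big)^{1/(d-1)}\Big\},$$
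up to logarithmic factors in the second term. Thus $k$ correct digits cost either time about $k^{d-1}$ or about $\exp(k^{d-1})$ digits of data. This law holds for SRB-typical trajectories on every nontrivial hyperbolic attractor in $\mathbb R^3$, and on a subset of the Lorenz attractor of dimension greater than two.

## 1 Introduction

Methods that learn differential equations from data rely on the data singling out one equation. Shumaylov, Zaika, Scholl, Kutyniok, Horesh and Schönlieb [1] call this property *discoverability*. They prove it in the analytic class for chaotic attractors of dimension greater than $d-1$, including the Lorenz attractor. They also prove stability in $L^2$ of the invariant measure, for finite-dimensional model classes or under a source condition.

The observation time plays no role in their uniqueness theorem, since an analytic function that vanishes on a short arc vanishes on the whole trajectory. Yet their experiments show a minimum trajectory length below which learned models fail to generalize. One might hope that accurate measurements remove this threshold, and that the uniqueness theorem can be improved to a Hölder estimate on a fixed window.

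We show that, away from equilibria and in the full analytic class, this fails by a wide margin. We construct analytic fields whose trajectories are doubly exponentially close to the observed one, while the fields themselves differ by a far larger amount. For typical trajectories on hyperbolic sets, under a quantitative form of the dimension hypothesis of [1], we prove an upper bound that matches up to logarithms. Time and precision then combine through the quantity $T+\log\log(1/\delta)$: *doubling the number of measured digits is worth only a bounded amount of extra time.*

### 1.1 Historical Context

Analytic continuation is the classical example of a problem with a unique but unstable solution. Nevanlinna's two-constants theorem restores Hölder stability under an a priori bound, with an exponent given by harmonic measure. Trefethen [2] emphasizes that along a strip this exponent decays exponentially with distance. Data of precision $\delta$ can therefore be continued for a distance of order $\log\log(1/\delta)$.

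This does not settle the question for a vector field. A chaotic trajectory keeps returning close to itself, so information also passes sideways between its strands. A lower bound must produce one function on the ambient space that is small on all the strands at once. That construction is our main contribution. Appendix A discusses related work, and Appendices B–E contain the proofs.

## 2 Minimal Mathematical Background

Let $d\ge2$, let $X\subset\mathbb R^d$ be a closed ball, and let $F$ be a real analytic vector field near $X$, with flow $\phi^t$. Except in Example 4.5, $\Lambda\subset\operatorname{int}X$ is a compact set with $\phi^t\Lambda=\Lambda$ for all $t$, **on which $F$ has no zeros**. We observe $\gamma(t)=\phi^t(x_0)$ with $x_0\in\Lambda$. Write $\|\cdot\|_U$ for the supremum norm on $U$, and
$$\Omega_\rho=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<\rho\}.$$
We fix **any $\rho\in(0,\rho_0]$**, where $\rho_0=\rho_0(F,X,\Lambda)>0$ is chosen in Appendix B.

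**Definition (Discovery error).** $\mathcal E(T,\delta)$ is the supremum of $\|G-F\|_X$ over the fields $G$ that are holomorphic on $\Omega_\rho$, are real on $X$, satisfy $\|G-F\|_{\Omega_\rho}\le1$, and have a trajectory $\tilde\gamma:[0,T]\to X$ with
$$|\tilde\gamma-\gamma|\le\delta,\qquad|\tilde\gamma'-\gamma'|\le\delta\qquad\text{on }[0,T].$$

This is the noise model of [1]. The record $\gamma$ is a valid observation of every such $G$, so no method can guarantee an error below $\mathcal E/2$. Conversely, any field in this class that fits a noisy record of $\gamma$ to within $\delta$ has error at most $\mathcal E(T,2\delta)$. Throughout, $T\ge1$ and
$$L=\log(1/\delta),\qquad S=T+\log L.$$

**Definition (Thick Gibbs measure).** Let $P$ be an ergodic probability for the shift $\sigma$ on two-sided sequences over a finite alphabet, with $P[uv]\le C\,P[u]P[v]$ for all words $u,v$. Let $\pi:\operatorname{supp}P\to\Lambda$ be Hölder continuous and let $\tau>0$ be continuous, with $\pi(\sigma\omega)=\phi^{\tau(\omega)}\pi(\omega)$. Let $\mu$ be the normalized image of $dP\,du$ on $\{0\le u<\tau(\omega)\}$ under $(\omega,u)\mapsto\phi^u\pi(\omega)$. We call $\mu$ a *Gibbs measure*. It is *thick* if, for some $\alpha>d-1$,
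$$\mu(B(x,\ell))\le C\ell^\alpha\qquad\text{for all }x\text{ and }\ell>0.$$

Every equilibrium state of a Hölder potential on a hyperbolic basic set is a Gibbs measure in this sense [3, 4]. Constants $c,C>0$ may depend on $F,X,\Lambda,\rho$ and $\mu$, but not on $x_0,T,\delta$.

## 3 Discoverability in Finite Time

With exact data, discoverability reduces to sets of uniqueness. With noisy data, we reduce it to polynomial interpolation on cross-sections.

Appendix B fixes finitely many small cubes transverse to the flow, each identified with a cube $I\subset\mathbb R^{d-1}$. A *crossing* of such a section is a time $t_j$ at which $\gamma$ meets it, at a point $y_j\in I$.

**Definition (Interpolating class).** Let $A\ge1$. A class of crossings of one section is *$A$-interpolating* if there are polynomials $p_j$ of degree at most $A$ with $\|p_j\|_I\le e^A$, $p_j(y_j)=1$, and $p_j(y_i)=0$ for all other crossings $i$ in the class.

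**Proposition 3.1.** *Let $R\ge C$ and let $q\ge1$ be an integer. Suppose that, for each section, the crossings with $|t_j|\le R+1$ can be split into at most $q$ classes, each $A$-interpolating. Then there is a real polynomial $g$ with*
$$\|g\|_{\Omega_\rho}\le1,\qquad\|g\|_X\ge e^{-CqA},\qquad|g(\gamma(t))|\le\exp(-e^{R/3})\quad(|t|\le R/2).$$

The competing field will be $F+g\,e_1$, where $e_1$ is the first coordinate vector. In particular, it is polynomial whenever $F$ is.

## 4 Main Results

The first result needs no hyperbolicity, mixing or dimension assumption.

**Theorem 4.1.** *There is $\delta_0>0$ such that, for every $x_0\in\Lambda$, $T\ge1$ and $\delta\le\delta_0$,*
$$\mathcal E(T,\delta)\ge e^{-CT}\big(\log\tfrac1\delta\big)^{-C}.$$

The crossings of a typical trajectory of a thick Gibbs measure are in general position. This gives a stronger lower bound on the error, which is also attained.

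**Theorem 4.2.** *Let $d\ge3$ and let $\mu$ be a thick Gibbs measure on $\Lambda$. For $\mu$-almost every $x_0$ there is $\delta_0(x_0)>0$ such that, for all $T\ge1$ and $\delta\le\delta_0(x_0)$,*
$$c\min\Big\{L,\ \frac{S^{1/(d-1)}}{\log S}\Big\}\ \le\ \log\frac1{\mathcal E(T,\delta)}\ \le\ C\min\Big\{L,\ S^{1/(d-1)}(\log S)^3\Big\}.$$

**Proposition 4.3.** *Thick Gibbs measures on sets without equilibria exist in the following cases.*

1. *The SRB measure of every nontrivial hyperbolic attractor in $\mathbb R^3$ is one.*
2. *The classical Lorenz attractor contains a basic set that carries one.*
3. *For every $d\ge3$, some polynomial vector field on $\mathbb R^d$ has one.*

**Corollary 4.4.** *For sufficiently small $\rho$, there is a set of initial points in the Lorenz attractor, of Hausdorff dimension greater than two, at which for every fixed $T$*
$$\mathcal E(T,\delta)=\exp\Big(-\big(\log\log\tfrac1\delta\big)^{1/2+o(1)}\Big)\qquad(\delta\to0).$$

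*Proof.* Apply Theorem 4.2 to Proposition 4.3(2). A set of full $\mu$-measure has dimension at least $\alpha>2$. ∎

These trajectories do discover the Lorenz system, since the error tends to zero. It does so more slowly than every negative power of $\log(1/\delta)$.

The absence of equilibria cannot be dropped from Theorem 4.1, as a variant of the spiral in [1] shows.

**Example 4.5.** Let $F(u)=(|u|^2-1)u+(-u_2,u_1)$ on $\mathbb R^2$, let $\Lambda$ be the closed unit disc, and let $\gamma(t)=(1+e^{2t})^{-1/2}(\cos t,\sin t)$. For any fixed $\rho>0$ and small $\delta$, we have $\mathcal E(1,\delta)\le\exp(-cL^{1/4})$. On a fixed window, this non-chaotic system is therefore discovered far more stably than any system covered by Theorem 4.1.

## 5 On Full Well-Posedness

Theorem 4.2 locates the observation time at which discovery becomes Hölder stable.

**Corollary 5.1.** *Under the assumptions of Theorem 4.2, the following hold for almost every $x_0$ and small $\delta$.*

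1. *If $T\ge(L\log L)^{d-1}$, then $\mathcal E(T,\delta)\le\delta^c$.*
2. *For each $\theta>0$, the bound $\mathcal E(T,\delta)\le\delta^\theta$ requires $T\ge c_\theta\,(L/\log^3L)^{d-1}$.*

*Proof.* In (1), $S^{1/(d-1)}/\log S\ge cL$. In (2), we need $S^{1/(d-1)}\log^3S\ge c\theta L$, and the term $\log L$ in $S$ is then negligible. ∎

Measuring the error only on the invariant set, as in the stability theorems of [1], does not change the answer.

**Proposition 5.2.** *Theorem 4.2 remains true if $\|G-F\|_X$ is replaced by $\|G-F\|_{L^2(\mu)}$ in the definition of $\mathcal E$.*

## 6 Discussion

In the setting of Theorem 4.2, error $e^{-k}$ requires $L\gtrsim k$ and $T+\log L\ge k^{d-1-o(1)}$, and conditions of the same form suffice. A minimum useful trajectory length is thus a property of the problem, whatever algorithm is used.

**Repeated measurements.** Averaging does not avoid the lower bounds. With $N$ independent unit-variance Gaussian measurements in $[0,T]$, two trajectories within $\delta=N^{-1/2}$ of each other produce data whose relative entropy is at most $1/2$. The lower bounds therefore apply with $\log\log N$ in place of $\log\log(1/\delta)$.

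**What remains open.** Trajectories typical for the physical measure of the Lorenz attractor accumulate at the origin, and our theorems do not cover them. We do not treat wide complex neighbourhoods, which amount to stronger priors. We have not removed the logarithms in Theorem 4.2. Finally, we do not know whether its exponent $1/(d-1)$ can be carried over to Theorem 4.1 for every trajectory.

## References

1. Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.
2. L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60 (2020).
3. R. Bowen. Symbolic dynamics for hyperbolic flows. *Amer. J. Math.* 95 (1973).
4. R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29 (1975).
5. P. Scholl, A. Bacho, H. Boche, G. Kutyniok. Symbolic recovery of differential equations: the identifiability problem. Preprint (2022).
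6. H. Hauger, P. Scholl, G. Kutyniok. Robust identifiability for symbolic recovery of differential equations. Preprint (2024).
7. G. Tran, R. Ward. Exact recovery of chaotic systems from highly corrupted data. *Multiscale Model. Simul.* 15 (2017).
8. N. Boullé, D. Halikias, S. E. Otto, A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470; see also arXiv:2607.15832.
9. M. Gallo, F. Anselmi, P. Lazzari. The dynamics of discoverability: how trajectories and priors shape equation recovery. arXiv:2607.18490.
10. Y. Pan, H. Bölcskei. Recovering governing equations from solution data: identifiability bounds for linear and nonlinear ODEs. arXiv:2606.27285.
11. A. Brudnyi, Yu. Brudnyi. Remez type inequalities and Morrey–Campanato spaces on Ahlfors regular sets. arXiv:math/0609623.
12. A. Logunov, E. Malinnikova. Quantitative propagation of smallness for solutions of elliptic equations. arXiv:1711.10076.
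13. K. Gröchenig, J. L. Romero, J. Unnikrishnan, M. Vetterli. On minimal trajectories for mobile sampling of bandlimited fields. *Appl. Comput. Harmon. Anal.* 39 (2015).
14. N. Mandache. Exponential instability in an inverse problem for the Schrödinger equation. *Inverse Problems* 17 (2001).
15. E. Bombieri. Algebraic values of meromorphic maps. *Invent. Math.* 10 (1970).
16. B. Berndtsson, J. Ortega Cerdà. On interpolation and sampling in Hilbert spaces of analytic functions. *J. Reine Angew. Math.* 464 (1995).
17. J.-P. Demailly. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.* 1 (1992).
18. T. Ohsawa, K. Takegoshi. On the extension of $L^2$ holomorphic functions. *Math. Z.* 195 (1987).
19. R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159 (1993).
20. H. McCluskey, A. Manning. Hausdorff dimension for horseshoes. *Ergodic Theory Dynam. Systems* 3 (1983).
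21. E. Franco. Flows with unique equilibrium states. *Amer. J. Math.* 99 (1977).
22. W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2 (2002).
23. C. G. Moreira, M. J. Pacifico, S. Romaña. Hausdorff dimension, Lagrange and Markov dynamical spectra for geometric Lorenz attractors. *Bull. Amer. Math. Soc.* 57 (2020).

---

# Appendices

## A Related Works

**Identifiability.** The uniqueness framework of [1] builds on [5], which was extended to noisy data in [6]. Single-trajectory results for finite dictionaries include the recovery guarantees of [7], the zero-one law of [8] and the moment-matrix analysis of [9]. Pan and Bölcskei [10] prove stability bounds for linear, Lipschitz and related classes from families of solutions. These works do not give the dependence on $T$ and $\delta$ for one trajectory in the analytic class, and we know of no earlier result that does.

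**Propagation of smallness.** Smallness is known to propagate from fixed sets of dimension greater than $d-1$; see [11, 12]. Lemma D.3 is a result of this kind, which we prove for completeness. The exponent $d-1$ has an analogue in mobile sampling of bandlimited functions [13].

Instability is often proved by counting degrees of freedom [14]. On a fixed window, comparing the $n^d$ coefficients of a polynomial of degree $n$ with $O(L)$ conditions leads only to $\mathcal E\ge\exp(-CL^{1/d})$. Theorem 4.1 replaces $L^{1/d}$ by $\log L$.

**Methods.** Forcing zeros with singular plurisubharmonic weights goes back to Bombieri [15], and is used for interpolation in [16]. The patching of weights by a maximum follows Richberg and Demailly [17]. The sign-pattern count in Lemma D.1 is in the style of Vapnik–Chervonenkis theory. Our contribution is to build a weight along a long orbit from interpolation on its cross-sections, and to control that interpolation dynamically.

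## B Mathematical Background

Put $m=d-1$. We abbreviate plurisubharmonic to *psh*.

### B.1 Classical tools

**(T1) Ohsawa–Takegoshi extension from a point** [18, 17]. Let $\Omega\subset\mathbb C^d$ be bounded and pseudoconvex, and let $\varphi$ be psh with $\varphi(z_0)>-\infty$. There is a holomorphic $g$ with $g(z_0)=1$ and $\int_\Omega|g|^2e^{-\varphi}\le Ce^{-\varphi(z_0)}$. The constant depends only on $d$ and $\operatorname{diam}\Omega$.

**(T2) Two constants.** If $U\subset X$ contains a real ball, there is $\theta>0$ such that $\|g\|_X\le\|g\|_U^\theta$ for all holomorphic $g$ with $\|g\|_{\Omega_\rho}\le1$. This follows from the one-variable theorem on lines through the centre of that ball.

**(T3) Tubes** [19]. In a fixed ball of $\mathbb R^m$, the $\ell$-neighbourhood of the zero set of a polynomial of degree $D\ge1$ has volume at most $CD^m\ell$, for $\ell\le1$.

**(T4) Bernstein and Markov inequalities.** Let $p$ have degree at most $D\ge1$, and let $Q\subset\mathbb R^m$ be a cube of side $\ell\le1$ in a fixed complex polydisc. On that polydisc, $|p|\le(C/\ell)^{mD}\|p\|_Q$. Also, $\|p\|_Q$ is at most twice the maximum of $|p|$ over a grid in $Q$ of mesh $c\ell/D^2$.

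### B.2 Flow boxes

Let $\Delta(\beta)$ be the polydisc of radius $\beta$ in $\mathbb C\times\mathbb C^m$. For $a\in\Lambda$, choose an orthonormal basis $f_1,\dots,f_m$ of $F(a)^\perp\subset\mathbb R^d$ and set
$$\Psi_a(s,y)=\phi^s\Big(a+\sum_l y^{(l)}f_l\Big).$$
Since $|F|$ is bounded below on $\Lambda$, there is $b\in(0,1]$ such that all $\Psi_a$ are holomorphic and uniformly bi-Lipschitz on $\Delta(b)$. They commute with complex conjugation. Hence real points have real coordinates, and $|\operatorname{Im}s|\le C|\operatorname{Im}\Psi_a(s,y)|$.

Choose three constants, in this order. Balls here are complex.

- Take $0<r<\min\{1,\operatorname{dist}(\Lambda,\partial X)\}$ such that $B(a,6r)\subset\Psi_a(\Delta(b/2))$ for all $a\in\Lambda$.
- Take $0<h\le b/4$ such that every trajectory in $\Lambda$ extends holomorphically to the strip $\Sigma=\{|\operatorname{Im}\zeta|\le h\}$, with $|\gamma(\zeta)-\gamma(\operatorname{Re}\zeta)|\le r/2$.
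- Take $\rho_0>0$ such that $F$ is holomorphic and bounded on $\Omega_{3\rho_0}$, and such that $\Psi_a(s,y)\in\Omega_{2\rho_0}$ implies $|\operatorname{Im}s|\le h$.

Cover $\overline{\Omega_{2\rho}}$ by finitely many balls $B(c_i,r)$. Call $i$ *near* if $\operatorname{dist}(c_i,\Lambda)<3r$. For each near $i$, choose $a_i\in\Lambda$ with $B(c_i,2r)\subset B(a_i,5r)$. The sections of Section 3 are
$$\Psi_{a_i}(\{0\}\times I),\qquad I=[-b/2,b/2]^m.$$
By injectivity of $\Psi_{a_i}$, distinct crossings of a section are at least $b$ apart in time. For each crossing,
$$\gamma(t_j+s)=\Psi_{a_i}(s,y_j)\qquad(|s|<b,\ s\in\Sigma).\tag{B.1}$$

## C Discoverability in Finite Time

### C.1 Proof of Proposition 3.1

We build a psh weight that is extremely negative along $\gamma([-R/2,R/2])$, is $O(qA)$ away from $\Lambda$, and is at most $CqA$ everywhere.

**Step 1: a model weight.** Put
$$\chi(\zeta)=\exp\Big(-\frac{\sinh R}{\cosh\zeta}\Big),\qquad\eta=\exp(-e^{R/3}).$$
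For $|\operatorname{Im}\zeta|<\pi/2$ we have $\operatorname{Re}\cosh\zeta>0$, so $0<|\chi|\le1$. By Cauchy's estimate, $|\chi'|\le C$ for $|\operatorname{Im}\zeta|\le1$, uniformly in $R$. Since $|\cosh\zeta|\ge|\sinh\operatorname{Re}\zeta|$ and $\sinh R/\cosh(R/2)=2\sinh(R/2)$,
$$|\chi(\zeta)|\ge e^{-1}\ \text{ if }|\operatorname{Re}\zeta|\ge R,\qquad\chi(t)\le\eta\ \text{ if }t\in[-R/2,R/2].\tag{C.1}$$

For $z\in\Omega_{2\rho}$ and $k\ge1$, define
$$\vartheta_k(z)=\min\Big\{1,\ \inf\max_{1\le l\le k}\big(|z-\gamma(\zeta_l)|+|\chi(\zeta_l)|\big)\Big\},\qquad w=\sum_{k=1}^q\log\vartheta_k.$$
The infimum is over $\zeta_1,\dots,\zeta_k\in\Sigma$ at mutual distances at least $b/2$. Then $w\le0$, and
$$w(z)\ge-Cq\quad\text{if }\operatorname{dist}(z,\Lambda)\ge r,\tag{C.2}$$
$$w(z)\le\log(2\eta)\quad\text{if }|z-\gamma(t)|\le\eta\text{ for some real }|t|\le R/2.\tag{C.3}$$

**Step 2: the model in a flow box.** Fix a near index $i$ and write $a=a_i$, $\Psi=\Psi_a$. Let $z=\Psi(s,y)\in\Omega_{2\rho}\cap B(a,5r)$. For each crossing with $|t_j|\le R+1$, put
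$$d_j=|y-y_j|+|\chi(t_j+s)|.$$
Let $d_{(1)}\le d_{(2)}\le\cdots$ be the numbers $\min\{1,d_j\}$ in increasing order, followed by ones. We claim that
$$c\,d_{(k)}\le\vartheta_k(z)\le C\,d_{(k)}\qquad\text{for all }k.\tag{C.4}$$

The points $t_j+s$ lie in $\Sigma$, by the choice of $\rho_0$, and are $b$-separated. Using them as the $\zeta_l$, (B.1) gives the upper bound.

For the lower bound, let $c_0<\min\{r/2,e^{-1}\}$ be a small constant. Suppose that $\zeta\in\Sigma$ satisfies
$$\lambda:=|z-\gamma(\zeta)|+|\chi(\zeta)|\le c_0.$$
By (C.1), $|\operatorname{Re}\zeta|<R$. The real point $\gamma(\operatorname{Re}\zeta)$ lies in $B(a,6r)$, so it equals $\Psi(s_0,y_0)$ for a real $(s_0,y_0)\in\Delta(b/2)$. Thus $t_j=\operatorname{Re}\zeta-s_0$ is a crossing with $|t_j|\le R+1$, and $\gamma(\zeta)=\Psi(\zeta-t_j,y_j)$. The bi-Lipschitz bound and the bound on $\chi'$ give
$$|\zeta-t_j-s|+d_j\le C\lambda.$$
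If $Cc_0<b/4$, points $\zeta$ at distance at least $b/2$ from each other yield different crossings. This proves the lower bound when $\vartheta_k<c_0$. Otherwise it is trivial.

**Step 3: local psh weights.** Let $J$ be a nonempty $A$-interpolating class of this section. Define
$$v_J=\log\Big(\Big|1-\sum_{j\in J}p_j(y)\Big|+\sum_{j\in J}|p_j(y)|\,d_j\Big),\qquad m_J=\min\{1,\min_{j\in J}d_j\}.$$
The function $v_J$ is psh, because it is the logarithm of a sum of norms of holomorphic maps. The triangle inequality gives $e^{v_J}\ge m_J$.

The $p_j$ are linearly independent, so $|J|\le(A+1)^m$. By (T4) and Cauchy's estimate, they and their gradients are at most $e^{CA}$ in the box. Let $j_0$ minimize $d_j$ over $J$. The polynomial $1-\sum p_j$ and the polynomials $p_j$ with $j\ne j_0$ all vanish at $y_{j_0}$. Each therefore has modulus at most $e^{CA}d_{j_0}$ at $y$. Since all $d_j\le C$, we obtain
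$$\log m_J\le v_J\le\log m_J+CA.\tag{C.5}$$

The gradient bound also shows that the points of a class are $e^{-CA}$-separated. Hence every $d_j$ other than the minimizer of its class is at least $e^{-CA}$. There are at most $q$ classes, so
$$\sum_J\log m_J-CqA\ \le\ \sum_{k=1}^q\log d_{(k)}\ \le\ \sum_J\log m_J.\tag{C.6}$$

Set $v_i=\sum_Jv_J$ if $i$ is near, and $v_i=0$ otherwise. By (C.2) and (C.4)–(C.6), each $v_i$ is psh on $\Omega_{2\rho}\cap B(c_i,2r)$ and satisfies there
$$|v_i-w|\le M:=CqA.$$

**Step 4: patching.** On $\Omega_{2\rho}$ define
$$u(z)=\max_{i:\ |z-c_i|<2r}\Big(v_i(z)+\frac M{r^2}\big(|z|^2-|z-c_i|^2\big)\Big).$$
Each term is psh, since the added function is real affine. A term with $|z-c_i|^2>3r^2$ is less than $w-2M+M|z|^2/r^2$. A term with $|z-c_i|<r$ exceeds this quantity, and such a term always exists. So no term attains the maximum near the boundary of its ball, and $u$ is locally a finite maximum of psh functions. Thus $u$ is psh, and $|u-w|\le CqA$.

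**Step 5: the function.** Fix $x_*\in\partial X$. By (C.2), $u(x_*)\ge-CqA$. Apply (T1) on the convex domain $\Omega_{2\rho}$ with $\varphi=(2d+2)u$. This gives a holomorphic $g_0$ with $g_0(x_*)=1$ and
$$\int_{\Omega_{2\rho}}|g_0|^2e^{-(2d+2)w}\le e^{CqA}.$$
Since $w\le0$, the mean value inequality gives $\|g_0\|_{\Omega_\rho}\le e^{CqA}$. For large $R$ we have $\eta<\rho$. The mean value inequality on $B(\gamma(t),\eta)$, together with (C.3), then gives
$$|g_0(\gamma(t))|^2\le C\eta^{-2d}(2\eta)^{2d+2}e^{CqA}\le\eta^2e^{C'qA}\qquad(|t|\le R/2).$$

The function $\frac12\big(g_0(z)+\overline{g_0(\bar z)}\big)$ is real on $X$ and satisfies the same bounds. By convexity, we can approximate it within $\eta$ on $\overline{\Omega_\rho}$ by a real polynomial. Dividing that polynomial by $e^{C''qA}$, for a large constant $C''$, gives $g$. ∎

### C.2 From small functions to close trajectories

**Lemma C.1.** *There are $C_0,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and the hypothesis of Proposition 3.1 holds with $R=\lceil C_0S\rceil$, then $\mathcal E(T,\delta)\ge e^{-CqA}$.*

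*Proof.* Take $\delta_0\le\min\{r,e^{-e}\}$ and $G=F+g\,e_1$. By Cauchy's estimate, $G$ is $C$-Lipschitz on $X$. Let $\tilde\gamma$ be its trajectory from $x_0$. For $t\le T\le R/2$, as long as $\tilde\gamma$ stays in $X$,
$$|\tilde\gamma'-\gamma'|\le C|\tilde\gamma-\gamma|+\exp(-e^{R/3}).$$
By Grönwall's inequality, both differences are at most $\exp(CT-e^{R/3})$. For large $C_0$ we have
$$e^{R/3}\ge e^{C_0T/3}L\ge L+CT.$$
So both differences are at most $\delta$. In particular, $\tilde\gamma$ stays in $X$ up to time $T$. ∎

**Proof of Theorem 4.1.** Each section has at most $CR$ crossings with $|t_j|\le R+1$. A single crossing is $1$-interpolating, with $p_j=1$. Lemma C.1 with $q\le CR$ and $A=1$ gives $\mathcal E\ge e^{-CS}$. ∎

## D Main Results: The Sharp Law

Throughout this appendix, $\mu$ is a thick Gibbs measure and $d\ge3$. Both halves of Theorem 4.2 come from one estimate: many crossings are unlikely to lie where a single polynomial is small.

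### D.1 Crossings are in general position

Fix a chart $\Psi=\Psi_a$ and a cube $I=[-\beta,\beta]^m$ with $\beta\le b/2$. For $Z\subset[-3b/4,3b/4]^m$, put
$$\nu(Z)=\mu\big(\Psi([-b/2,b/2]\times Z)\big).$$
The tube over a cube $Q$ of side $\ell$ is covered by $C/\ell$ balls of radius $\ell$. Hence
$$\nu(Q)\le C\ell^{\alpha-1},\qquad\alpha-1>m-1.\tag{D.1}$$

Let $\tau_-$ and $\tau_+$ be the minimum and maximum of $\tau$. Say that the index $i\in\mathbb Z$ *hits* $Z$ if $\phi^t\pi(\sigma^i\omega)\in\Psi(\{0\}\times Z)$ for some $t\in[0,\tau_+]$.

If $x_0=\phi^u\pi(\omega)$ with $0\le u<\tau(\omega)$, the coding cuts $\gamma$ into consecutive segments, the $i$-th starting at $\pi(\sigma^i\omega)$. We assign to each crossing the index of its segment. That index hits $\{y_j\}$.

**Lemma D.1.** *There is $C_1$ such that the following holds for all large $R$, with $n=\lceil C_1\log R\rceil$. Let $1\le D\le R$, $e^{-R^2}\le\varepsilon\le1$ and $\kappa\ge R^{-3}$. Let $\mathcal P$ be a family of real polynomials of degree at most $D$, each satisfying*
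$$\|p\|_I\le2,\qquad\nu\{y\in I:|p(y)|<4\varepsilon\}\le\kappa.$$
*Fix $N$ indices whose mutual distances exceed $2n$. Outside an event of probability at most*
$$R^{C_1D^m}(C_1\kappa)^N,$$
*there is no $p\in\mathcal P$ such that all these indices hit $\{y\in I:|p(y)|\le\varepsilon\}$.*

*Proof.* By (T3), the $C\ell$-neighbourhood of an algebraic hypersurface of degree at most $R$ is covered, in our bounded region, by $CR^m\ell^{1-m}$ cubes of side $\ell$. By (D.1), its $\nu$-measure is at most $CR^m\ell^{\alpha-m}$. We can therefore divide $I$ into cubes of side $\ell$, comparable to a fixed negative power of $R$, so that:

> **(∗)** The $2m\ell$-neighbourhood of the union of $\partial I$ with any $10R^2$ hypersurfaces of degree at most $R$ has $\nu$-measure at most $R^{-3}$.

*Reduction to finitely many sets.* Put $a_l=4\varepsilon(5/4)^l$ for $l\ge0$. Partition $\mathbb R$ into the intervals $(-a_0,a_0)$ and $\pm[a_l,a_{l+1})$. At most $10R^2$ endpoints lie in $[-2,2]$.

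In each small cube, take a grid as in (T4). The *signature* of $p$ records which interval contains its value at each grid point. It is determined by the signs of $R^C$ affine functions on a space of dimension at most $(2D)^m$. Since $H$ affine functions on $\mathbb R^e$ have at most $(2H+1)^e$ sign vectors, there are at most $R^{CD^m}$ signatures.

For each signature that occurs in $\mathcal P$, choose a representative $p_0\in\mathcal P$. Let $Z$ be the union of $\{y\in I:|p_0|<4\varepsilon\}$ and the small cubes on which $p_0$ takes values in more than one interval.

Let $p$ have the same signature, and let $Q$ be a small cube not contained in $Z$. Then $p_0(Q)\subset\pm[a_l,a_{l+1})$ for some $l$. So $|p-p_0|\le a_l/4$ on the grid, and $|p-p_0|\le a_l/2$ on $Q$. Hence $|p|\ge2\varepsilon$ on $Q$. This shows that
$$\{y\in I:|p|\le\varepsilon\}\subset Z.$$

Let $Z^+$ be the $\ell$-neighbourhood of $Z$. A point of $Z^+$ outside $\{y\in I:|p_0|<4\varepsilon\}$ lies within $2m\ell$ of $\partial I$ or of a level set $\{p_0=\pm a_l\}$. Only $\partial I$ is needed if $p_0$ is constant. By (∗), $\nu(Z^+)\le2\kappa$.

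*The probability for one set.* Let $H_i$ be the union of the cylinders on the coordinates $[i-n,i+n]$ that contain a sequence for which $i$ hits $Z$. For large $C_1$, Hölder continuity of $\pi$ shows that on $H_i$ the orbit of $\pi(\sigma^i\omega)$ meets $\Psi([-b/4,b/4]\times Z^+)$ during $[0,\tau_+]$.

Consequently, for each $u\in[0,\tau_-]$, the orbit of $\phi^u\pi(\sigma^i\omega)$ spends time at least $b/4$ in $\Psi([-b/2,b/2]\times Z^+)$ during $[-\tau_-,\tau_++1]$. For uniform $u$, the law of this point is at most $C\mu$. Invariance of $\mu$ gives
$$P(H_i)\le C\nu(Z^+)\le2C\kappa.$$
The $N$ events $H_i$ depend on disjoint blocks of coordinates. The inequality $P[uv]\le CP[u]P[v]$ therefore bounds the probability of their intersection by $(C'\kappa)^N$. Summing over signatures finishes the proof. ∎

### D.2 The lower bound on the error

**Lemma D.2.** *For $\mu$-almost every $x_0$ and all large integers $R$, the hypothesis of Proposition 3.1 holds with $q\le C\log^2R$ and $A\le CR^{1/m}\log R$.*

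*Proof.* It suffices to treat one section, with $\beta=b/2$. For $1\le D\le R$, let $\mathcal P$ consist of the real polynomials of degree at most $D$ with $\|p\|_I=1$. Put $\varepsilon=R^{-C_2D}$.

For large $C_2$, (T4) gives $\|p\|_Q\ge4\varepsilon$ on every small cube $Q$ of the preceding proof. So each small cube that meets $\{|p|<4\varepsilon\}$ also meets $\{|p|=4\varepsilon\}$. By (∗), Lemma D.1 applies with $\kappa=R^{-3}$.

Take $N=C_3D^m$ with $C_3=\lceil C_1\rceil+3$. The relevant indices satisfy $|i|\le CR$. Summed over all admissible choices of $N$ indices, the exceptional probability is at most
$$(CR)^NR^{C_1D^m}(C_1R^{-3})^N\le R^{C_1D^m-N}\le R^{-3}.$$
Sum over $D\le R$ and apply the Borel–Cantelli lemma. Almost surely, for large $R$, every set $Y$ of at least $C_3D^m$ crossings in $[-R-1,R+1]$, with indices more than $2n$ apart, satisfies
$$\|p\|_I\le R^{C_2D}\max_{j\in Y}|p(y_j)|\qquad(\deg p\le D).\tag{D.2}$$

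Number the crossings in order of time and group them by residue modulo $\lceil C\log R\rceil$. Crossings are $b$-separated, so for large $C$ the indices in each group are more than $2n$ apart.

Let $Y$ be a subset of one group with $|Y|\ge C_3$, and put $D=\lfloor(|Y|/C_3)^{1/m}\rfloor\le CR^{1/m}$. By (D.2), evaluation on $Y$ is injective on polynomials of degree at most $D$. Choose $\binom{D+m}{m}\ge c|Y|$ crossings in $Y$ that maximize the modulus of the Vandermonde determinant. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on $Y$. By (D.2), they are bounded by $R^{C_2D}$ on $I$.

The chosen crossings thus form an $A$-interpolating class with $A=CR^{1/m}\log R$. Remove them and repeat. After $O(\log R)$ rounds, fewer than $C_3$ crossings of the group remain, and we make these singletons. There are $O(\log R)$ groups, so $q\le C\log^2R$. ∎

**Proof of the right-hand inequality in Theorem 4.2.** Since $S\ge\log L$, the integer $R=\lceil C_0S\rceil$ is large when $\delta$ is small. Lemmas C.1 and D.2 give
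$$\log(1/\mathcal E)\le CS^{1/m}\log^3S.$$

For the other term, note that $F$ is not constant, because it has a bounded orbit on which it does not vanish. Choose a real unit vector $v$ with $\partial_vF\not\equiv0$, and put $G(x)=F(x-\delta v)$. For small $\delta$, this field is admissible with trajectory $\gamma+\delta v$, and $\|G-F\|_X\ge c\delta$. Hence $\log(1/\mathcal E)\le CL$. ∎

### D.3 The upper bound on the error

**Lemma D.3.** *Let $I=[-\beta,\beta]^e$ with $e\ge1$. Let $\nu$ be a measure on $I$ with $\nu(Q)\le C\ell^{\alpha'}$ for cubes of side $\ell$, where $\alpha'>e-1$. Suppose that $f$ is holomorphic with $|f|\le1$ on the polydisc of radius $20\beta$, and that $\|f\|_I\ge\exp(-k)$. Then*
$$\int_I\log(1/|f|)\,d\nu\le Ck.$$

*Proof.* Rescale to $\beta=1$ and put $u=\log(1/|f|)\ge0$.

In one variable, let $z_1,\dots,z_M$ be the zeros of $f$ in $|z|\le3$. Subtract from $u$ their Green functions for the disc of radius $20$. The remainder is nonnegative, and it is harmonic in $|z|<3$. Each Green function is bounded below by a positive constant on $[-1,1]$. Together with Harnack's inequality, this gives
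$$u(x)=\sum_{l=1}^M\log\frac1{|x-z_l|}+H(x),\qquad M+\|H\|_{C^1[-1,1]}\le C\min_{[-1,1]}u.$$
It follows that
$$\int u\le C\min u,\qquad\int|u(x+\xi)-u(x)|\,dx\le C|\xi|\log(C/|\xi|)\min u,$$
where all arguments range over $[-1,1]$.

In $e$ variables, apply the first inequality in each coordinate in turn, to get $\|u\|_{L^1(I)}\le Ck$. Integrating the second over coordinate lines then gives
$$\|u(\cdot+\xi)-u\|_{L^1(I\cap(I-\xi))}\le Ck|\xi|\log(C/|\xi|).$$

Let $u_j$ be the function obtained by averaging $u$ over the dyadic subcubes of $I$ of generation $j$. Then $u_0\le Ck$ and $\|u_j-u_{j-1}\|_{L^1}\le Ckj2^{-j}$. The difference is constant on cubes of generation $j$, so
$$\int|u_j-u_{j-1}|\,d\nu\le Ckj\,2^{j(e-1-\alpha')}.$$
These bounds sum to at most $Ck$. Since $u$ is continuous into $[0,\infty]$, we have $u_j\to u$ pointwise. Fatou's lemma completes the proof. ∎

**Lemma D.4.** *There are $K,c_1,\theta>0$ such that, for $\mu$-almost every $x_0$ and all large integers $R$, the following holds. Let $k$ be an integer with $1\le k\le c_1R^{1/m}/\log R$. Let $g$ be holomorphic on $\Omega_\rho$, real on $X$, and bounded by $1$. If $|g\circ\gamma|\le e^{-Kk}$ on $[0,R+1]$, then $\|g\|_X\le e^{-\theta k}$.*

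*Proof.* Use the chart at a point $a\in\operatorname{supp}\mu$. Choose $\beta<b/20$ so small that $\Psi(\Delta(20\beta))\subset\Omega_\rho$ and $\Psi([0,\beta]\times I)\subset X$. Then $\nu(I)>0$.

By the ergodic theorem, almost surely and for large $R$, there are at least $cR$ crossings of $\Psi(\{0\}\times I)$ in $[0,R]$. Each index carries boundedly many crossings. So at least $cR/n$ of their indices lie in one residue class modulo $2n+1$, within $[0,CR]$. There are at most $(2n+1)2^{CR/n}$ possible index sets of this form.

Let $\mathcal F_k$ be the family of functions $f$ that are holomorphic and bounded by $1$ on the polydisc of radius $20\beta$ in $\mathbb C^m$, are real on $I$, and satisfy $\|f\|_I\ge e^{-k}$. Let $\mathcal P$ be the family of their Taylor polynomials of degree $D=\lceil Kk\rceil$. The homogeneous term of degree $l$ is at most $20^{-l}$ on $I$, so $\|f-p\|_I\le e^{-Kk}$.

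Put $\varepsilon=2e^{-Kk}$. For large $K$, (D.1), Lemma D.3 and Markov's inequality give
$$\nu\{y\in I:|p|<4\varepsilon\}\le\nu\{y\in I:|f|\le9e^{-Kk}\}\le C/K.$$

Suppose that some $f\in\mathcal F_k$ satisfies $|f(y_j)|\le e^{-Kk}$ at all crossings in $[0,R]$. Then every index in one of the above sets hits $\{|p|\le\varepsilon\}$. By Lemma D.1, this lies in an event of probability at most
$$(2n+1)\,2^{CR/n}\,R^{C_1D^m}\,(C/K)^{cR/n},$$
with constants independent of $K$.

First fix $K$ so large that $2^{CR/n}(C/K)^{cR/n}\le e^{-2R/n}$. Then choose $c_1$ so small that $C_1D^m\log R\le R/n$, which is possible because $m\ge2$. The probability is now at most $(2n+1)e^{-R/n}$, which is summable over $k$ and $R$. Almost surely, therefore, no such $f$ exists for large $R$.

For $s\in[0,\beta]$, let $f_s(y)=g(\Psi(s,y))$. At every crossing in $[0,R]$,
$$|f_s(y_j)|=|g(\gamma(t_j+s))|\le e^{-Kk}.$$
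Hence $f_s\notin\mathcal F_k$. This means that $|g|<e^{-k}$ on $\Psi([0,\beta]\times I)$, and (T2) finishes the proof. ∎

**Proof of the left-hand inequality in Theorem 4.2.** Let $G$ be admissible and let $g$ be a component of $G-F$. On $[0,T]$,
$$|g(\gamma)|\le|G(\gamma)-G(\tilde\gamma)|+|\tilde\gamma'-\gamma'|\le C\delta\le e^{-L/2}.\tag{D.3}$$
Put $k=\lfloor c_2\min\{L,S^{1/m}/\log S\}\rfloor$ for a small constant $c_2$.

If $T\ge\log L$, take $R=\lfloor T\rfloor-1\asymp S$. Then (D.3) gives the hypothesis of Lemma D.4.

Suppose instead that $T<\log L$. The function $g\circ\gamma$ is holomorphic and bounded by $1$ on a strip of fixed width about $\mathbb R$. By Harnack's inequality along a chain of discs, the harmonic measure of the slit $[0,1]$ in this strip, seen from $t>1$, is at least $ce^{-Ct}$. Hence
$$|g(\gamma(t))|\le\exp(-cLe^{-Ct})\qquad(t\ge0).$$
This is at most $e^{-\sqrt L}\le e^{-Kk}$ on $[0,R+1]$, for an integer $R\asymp\log L\asymp S$. So Lemma D.4 applies again.

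In both cases $\|G-F\|_X\le\sqrt d\,e^{-\theta k}$. Since $R$ and $k$ tend to infinity as $\delta\to0$, uniformly in $T$, the inequality follows. ∎

**Proof of Proposition 5.2.** Fix a small cube $Q\subset X$ centred at a point of $\operatorname{supp}\mu$. Let $g$ be a component of $G-F$ with $\|g\|_X\ge e^{-k}$. By (T2), $\|g\|_Q\ge e^{-Ck}$. Lemma D.3 in dimension $d$ gives $\int_Q\log(1/|g|)\,d\mu\le Ck$. By Jensen's inequality, $\|g\|_{L^2(\mu)}\ge ce^{-Ck}$. Thus every admissible $G$ satisfies
$$c\|G-F\|_X^C\le\|G-F\|_{L^2(\mu)}\le\|G-F\|_X,$$
and the claim follows. ∎

## E The Examples

**Proof of Proposition 4.3.** Let $\Lambda$ be a nontrivial basic set in $\mathbb R^3$ with unstable dimension $d_u$. Put $J_t(x)=|D\phi^t|_{E^u_x}|$, and suppose that $J_t\ge ce^{\lambda t}$ for $t\ge0$, with $\lambda>0$. Let $\Gamma$ be the Lipschitz constant of $F$ on $X$.

The potential $-d_u\,\partial_t\log J_t|_{t=0}$ has pressure zero, by Bowen's equation [20] applied on Markov sections. Let $\mu$ be its equilibrium state. By the Gibbs property [4, 21], for a small fixed $\varepsilon_0$, the set of points that stay $\varepsilon_0$-close to the orbit of $x\in\Lambda$ during $[-t_-,t_+]$ has measure at most
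$$C\big(e^{\lambda t_-}J_{t_+}(x)\big)^{-d_u}.$$

For small $\ell$, choose $t_\pm$ with $J_{t_+}(x)=e^{\Gamma t_-}=c/\ell$. This set then contains $\phi^s(B(x,\ell)\cap\Lambda)$ for all $|s|\le c$. In backward time this follows from Grönwall's inequality. In forward time it follows from the local product structure and bounded distortion along the one-dimensional unstable manifolds.

Among these time translates, at least $c/\ell$ are disjoint, and all have the same measure. Therefore
$$\mu(B(x,\ell))\le C\ell^{\,1+d_u(1+\lambda/\Gamma)}.\tag{E.1}$$

(1) For an attractor, $d_u=1$ and $\mu$ is the SRB measure [4]. The exponent in (E.1) exceeds $2$.

(2) We use the same two results as [1]. By Tucker [22], the classical Lorenz attractor is a geometric Lorenz attractor. By [23, Theorem 1 and Section 3], it contains basic sets, away from the equilibrium, whose unstable dimensions tend to $1$. Centre-unstable area expands at a uniform rate on the attractor, so one value of $\lambda$ serves for all these sets. The exponent in (E.1) exceeds $2$ once $d_u$ is close enough to $1$.

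(3) Put $N=n^{m-1}$ for a large integer $n$. Take an orientation-preserving affine horseshoe in $\mathbb R^m$ with $N$ disjoint branches, expanding one coordinate by $3N$ and contracting the others by $3n$. Extend it to a compactly supported diffeomorphism isotopic to the identity, and suspend this in a solid torus in $\mathbb R^d$. Approximate the resulting vector field in $C^1$ by a polynomial one.

The new return map has a horseshoe coded by the full shift on $N$ symbols. Its branches are $4N$-Lipschitz and their inverses are $4n$-Lipschitz. So points within $\ell$ of each other share their symbols from position $-\log(c/\ell)/\log(4n)$ to position $\log(c/\ell)/\log(4N)$. The suspension of the uniform Bernoulli measure therefore satisfies the thickness bound with
$$\alpha=1+\frac{\log N}{\log4N}+\frac{\log N}{\log4n}.$$
This tends to $d$ as $n\to\infty$. ∎

**Proof of Example 4.5.** Let $g$ be a component of $G-F$. As in (D.3), $|g\circ\gamma|\le C\delta$ on $[0,1]$.

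For large $t_0$, we have $|\gamma(\zeta)|\le Ce^{|\operatorname{Im}\zeta|-\operatorname{Re}\zeta}<\rho$ on the quadrant $\{\operatorname{Re}\zeta-|\operatorname{Im}\zeta|>t_0\}$. So $g\circ\gamma$ is holomorphic and bounded by $1$ on this quadrant, and also on a strip about $\mathbb R$.

The two-constants theorem in the strip gives $|g\circ\gamma|\le\delta^c$ on $[t_0+1,t_0+2]$. Map the quadrant to a half-plane by $\zeta\mapsto(\zeta-t_0)^2$. This shows that the segment has harmonic measure at least $c/t^2$, seen from a real point $t>t_0+2$. Hence
$$|g(\gamma(t))|\le\exp(-cL/t^2)\qquad(t\ge t_0+2).$$

Every ray from the origin meets the spiral at $n$ points of modulus at most $\rho/10$, at times between $t_0+2$ and $Cn$, with mutual distances at least $e^{-Cn}$. Lagrange interpolation at these points, with Hermite's remainder formula, gives
$$|g(x)|\le C4^{-n}+\exp(Cn^2-cL/n^2)\qquad(x\in\mathbb R^2,\ |x|\le\rho/10).$$
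Take $n=\lfloor c'L^{1/4}\rfloor$ with $c'$ small, and apply (T2). ∎
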